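# On the exact trade-off between sampling effort and cost in multistage discrete stochastic programs with metric switching costs

Claude

*Autonomous unpublished manuscript*

**Abstract** We study $T$-stage stochastic programs in which a decision is chosen at each stage among $n$ possibilities, under expectation constraints on that decision alone. Each stage has a nonnegative operating cost and a switching cost, equal to a known price times the distance between successive decisions. The information is exogenous, arbitrarily dependent, and accessible only by conditional simulation. Sample average approximation (SAA) with nested sampling uses of the order of $(\ln n)^{T-1}$ scenarios. We determine what can be guaranteed with fewer.

Fix $T$ and the prices, suppose that the constraints can be evaluated exactly, and allow $(\ln n)^\kappa$ simulator calls, where $h-1<\kappa<h$ for an integer $1\le h\le T$. We prove that as $n\to\infty$, the best worst-case ratio between the cost of an algorithm and that of an optimal policy converges to the value $\rho_h$ of an explicit finite matrix game. This value is attained by an SAA in which the stages are linked by a tree of depth $h$ instead of a path. With equal prices, $\rho_h$ is of order $T^{1/h}$ for fixed $h$. With equal prices and $\ln n\ge T^4$, the budget needed for a fixed ratio strictly between $2a-1$ and $2a+1$ is $(\ln n)^{\Theta(T^{1/a})}$, for each integer $a\ge1$. For bounded costs and simulation outputs, the upper bound extends to simulated constraints, with a tolerance. With equal prices, the lower bound holds up to a factor of about two for binary staffing decisions under monotone constraints. All the results count simulator calls, not computing time.

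**Keywords** Sample average approximation · multistage stochastic program · nested sampling · switching costs · simulation complexity · staffing optimization

## 1 Introduction

### 1.1 Motivation and Problem Formulation

Many service systems revise an allocation of resources several times as the demand forecasts evolve. Each revision has a cost, and the allocation must meet quality-of-service constraints given by expectations. Ta et al. (2021) formulate this as a multistage discrete stochastic program, motivated by call center staffing, and prove that *sample average approximation* (SAA) with nested sampling converges. Their sample size estimates are logarithmic in the number $n$ of decisions. This matters because $n$ is exponential in the number of agent types and periods, so $\ln n$ plays the role of the dimension. However, the sample sizes multiply across the stages, and these authors recommend the method only for two or three stages.

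Suppose that there are many stages but that we can afford only a few levels of nested sampling. How should they be used, how much do we lose, and could a different use of the simulator lose less? We answer these questions in the worst case, when the cost of a revision is proportional to a distance.

Let $X$ be a finite set of decisions, $x^0\in X$ an initial decision, and $T\ge2$. The history $\xi^t$ contains everything revealed up to stage $t$, and $\xi^0$ is deterministic. A *policy* $\pi$ selects $x^t$ as a function of $\xi^t$, possibly with independent randomization. The problem is

$$
(\mathbf{P0})\quad\left\{\begin{array}{ll}
v^*=\min_\pi & C(\pi)+D(\pi)\\[2pt]
\text{subject to} & g^t(x^t,\xi^t):=\mathbb E_w[G^t(x^t,\xi^t,w)]\ge0,\quad t=1,\dots,T,\\[2pt]
\text{where} & C(\pi)=\mathbb E\sum_{t=1}^T c^t(x^t,\xi^t),\qquad D(\pi)=\mathbb E\sum_{t=1}^T\theta_t\,d(x^{t-1},x^t).
\end{array}\right.
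$$

Here $C$ is the operating cost, $D$ is the switching cost, and $w$ stands for the independent random numbers that drive a simulation of the system. We write $X^t(\xi^t)=\{x\in X\mid g^t(x,\xi^t)\ge0\}$. The following assumption is in force throughout.

**Assumption 1** *The law of $\xi^T$ does not depend on the decisions, and the sets $X^t(\xi^t)$ are nonempty. The costs $c^t(x,\xi^t)$ are nonnegative and integrable. The function $d:X\times X\to[0,\infty)$ is symmetric, satisfies the triangle inequality, and has $d(x,x)=0$. The prices $\theta_t$ are positive constants.*

We assume no convexity, Markov property, or independence across stages. We put $\Lambda=\max_{s\le t}\theta_t/\theta_s$.

### 1.2 The Simulation Setting

An *algorithm* knows $X$, $x^0$, $d$, the prices, and the functions $c^t$ and $g^t$. The case where $g^t$ must be estimated is treated in Corollary 1. The algorithm has access to the law of the information only through a simulator. One *call* takes a history $\xi^s$ that has already been observed or generated, and returns an independent draw of $\xi^{s+1}$ given $\xi^s$. At stage $t$, the algorithm observes the actual history $\xi^t$, makes calls in any adaptive way, and selects $x^t$.

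For given $T$ and prices, let $\mathcal R(B,n)$ be the infimum of the numbers $R$ for which some algorithm has the following properties on every instance with $|X|\le n$: it makes at most $B$ calls in total, it is feasible with probability one, and its expected cost is at most $Rv^*$. The benchmark $v^*$ is the cost of the best policy that knows the law, but not the future.

### 1.3 Connection with Related Literature

Sample sizes of order $\ln n$ for discrete SAA go back to Kleywegt et al. (2002). Charikar et al. (2005) obtain relative error bounds for two-stage problems with a bounded price increase. Their comparison of the sampling error with the first-stage cost is the idea behind our Lemma 3. For $T$ stages, the bounds of Shapiro and Nemirovski (2005), Shapiro (2006), and Swamy and Shmoys (2012) are exponential in $T$. These bounds concern particular methods. Kearns et al. (2002) give an exponential lower bound for all planning algorithms, in a model where the decisions drive the transitions.

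Some structures remove the exponential dependence. Goldberg and Chen (2018) treat optimal stopping. Cetin et al. (2025) and Zhang and Jaillet (2025) treat packing problems and convex problems, with an additive error $\varepsilon T$. Multilevel methods improve the dependence on the accuracy for a fixed number of nested expectations (Syed and Wang, 2023; Şen et al., 2026). These results do not give relative guarantees for large discrete decision sets with arbitrary constraints.

With equal prices, **(P0)** is a stochastic metrical task system (Borodin et al., 1992). Without a simulator, the best worst-case ratio to the hindsight optimum over long horizons is of order $(\ln n)^2$ (Bubeck et al., 2021, 2023), the square of the dimension. Coester and Tudose (2026) approach the optimal policy for independent or Markov inputs, with a number of calls polynomial in $n$ and in the number of Markov states.

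The trees that we use, and the counts in Proposition 1, are those of binomial checkpointing in automatic differentiation (Griewank, 1992; Griewank and Walther, 2000). Dinitz et al. (2010) study the same trade-off between depth and length for spanning trees. Our hard instances combine the random polynomial evaluations of the sum-check protocol (Lund et al., 1992) with packed secret sharing (Shamir, 1979; Franklin and Yung, 1992), in the spirit of the query lower bounds of Aaronson and Wigderson (2009). The contribution of this paper is to show that these trees determine exactly what simulation can achieve for **(P0)**. We know of no earlier result of this type.

### 1.4 Our SAA Formulation and Results

A *tree* is a map $p$ that gives each stage $t\in\{1,\dots,T\}$ a parent $p(t)\in\{0,\dots,t-1\}$. The *depth* of $t$ is the number of applications of $p$ needed to reach $0$. Let $\mathcal T_h$ be the set of trees in which every stage has depth at most $h$.

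The idea is to treat $x^t$ as a revision of $x^{p(t)}$ instead of $x^{t-1}$. With weights $\lambda_t$ defined in Section 2, we replace **(P0)** by

$$
(\mathbf{P1})\quad \min_\pi\ \mathbb E\sum_{t=1}^T\left[\lambda_t\,d(x^{p(t)},x^t)+c^t(x^t,\xi^t)\right]\quad\text{subject to } x^t\in X^t(\xi^t),\ t=1,\dots,T.
$$

All the stages and all the constraints are kept. But the subtrees of the children of $t$ decouple once $x^t$ is fixed, so for $p\in\mathcal T_h$, the SAA of **(P1)** needs only $h-1$ levels of sampling.

In return, the change made at stage $s$ may be undone and redone at each stage $t$ with $p(t)<s<t$. Its cost is then multiplied by

$$
L_s(p)=1+2\sum_{t:\ p(t)<s<t}\theta_t/\theta_s. \tag{1}
$$

Drawing the tree at random spreads this loss over the stages. We define

$$
\rho_h=\min_{\nu}\max_{1\le s\le T}\sum_{p\in\mathcal T_h}\nu_pL_s(p)=\max_\mu\min_{p\in\mathcal T_h}\sum_{s=1}^T\mu_sL_s(p), \tag{2}
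$$

where $\nu$ and $\mu$ are probability vectors. The two expressions are equal by the minimax theorem.

Our main result is that for fixed $T$ and prices, and $1\le h\le T$,

$$
\lim_{n\to\infty}\mathcal R\big((\ln n)^\kappa,n\big)=\rho_h\qquad\text{whenever } h-1<\kappa<h.
$$

The best guarantee is thus a step function of the exponent of the budget. For equal prices, the levels and guarantees are related as follows.

- One level of sampling gives a ratio of order $\sqrt T$, and two levels give order $T^{1/3}$.
- About $\log_2T$ levels give a ratio $O(\ln T)$.
- A fixed ratio strictly between 3 and 5 takes $\Theta(\sqrt T)$ levels, and one strictly between 5 and 7 takes $\Theta(T^{1/3})$ levels.
- A fixed ratio strictly between 1 and 3 takes $\Theta(T)$ levels, and a ratio $1+\varepsilon$ requires $h\ge(1-\varepsilon/2)T$.

Section 2 analyzes the SAA of **(P1)**, and Section 3 proves the matching lower bound. Section 4 combines the two and evaluates $\rho_h$. Section 5 returns to staffing, and Section 6 concludes.

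## 2 Performance of the SAA on a shallow tree

We call a tree *ordered* if for each $t$, the parent $p(t)$ is $t-1$ or an ancestor of $t-1$. This means that $0,1,\dots,T$ is a depth-first numbering. Nothing is lost in (2) by using only such trees.

**Lemma 1** *For each $p\in\mathcal T_h$, there is an ordered $p'\in\mathcal T_h$ with $L_s(p')\le L_s(p)$ for all $s$.*

*Proof* Let $\delta(t)$ be the depth of $t$ under $p$, and let $p'(t)$ be the largest $u<t$ with $\delta(u)<\delta(t)$. Then $p'(t)\ge p(t)$, which gives the inequalities. Since $\delta$ decreases strictly along $p'$, we have $p'\in\mathcal T_h$. If $p'(t)<u<t$, then $\delta(u)\ge\delta(t)>\delta(p'(t))$, so $p'(u)\ge p'(t)$. The iterates of $p'$ starting from $t-1$ therefore cannot skip $p'(t)$. $\square$

For an ordered tree, let $U_t$ be the set of stages on the path from $t-1$ up to $p(t)$, with $p(t)$ excluded. These are the stages that leave the path to the root when we pass from $t-1$ to $t$. They never return to it, so each stage $u$ belongs to at most one $U_t$, and then $t>u$. The weights in **(P1)** are

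$$
\lambda_u=\theta_u+\sum_{t:\ u\in U_t}\theta_t. \tag{3}
$$

**Lemma 2** *For an ordered tree and any $x^1,\dots,x^T\in X$,*

$$
\sum_{t=1}^T\theta_t\,d(x^{t-1},x^t)\ \le\ \sum_{u=1}^T\lambda_u\,d(x^{p(u)},x^u)\ \le\ \sum_{s=1}^TL_s(p)\,\theta_s\,d(x^{s-1},x^s).
$$

*Proof* Put $d_s=d(x^{s-1},x^s)$ and $e_u=d(x^{p(u)},x^u)$. The intervals $(p(u),u]$ for $u\in U_t$ partition $(p(t),t-1]$. The triangle inequality gives

$$
d_t\ \le\ e_t+\sum_{u\in U_t}e_u\ \le\ d_t+2\sum_{p(t)<s<t}d_s.
$$

Multiply by $\theta_t$ and sum over $t$. $\square$

We now define the SAA of **(P1)** with sample size $N$. Given $\xi^t$, for each child $u$ of $t$ and each $j=1,\dots,N$, we simulate an independent continuation $\xi^u_j$ of $\xi^t$ up to stage $u$. We then set, recursively and with fresh samples,

$$
(\mathbf{P2})\quad\left\{\begin{array}{l}
\hat Q^t(x,\xi^t)=\displaystyle\min_{y\in X^t(\xi^t)}\Big\{\lambda_t\,d(x,y)+c^t(y,\xi^t)+\frac1N\sum_{j=1}^NZ_j(y)\Big\},\\[8pt]
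\text{where } Z_j(y)=\displaystyle\sum_{u:\ p(u)=t}\hat Q^u(y,\xi^u_j).
\end{array}\right.
$$

The same samples serve for all $x$ and $y$, and $Z_j=0$ if $t$ has no children. The *SAA policy* $\hat\pi$ builds **(P2)** at the actual history $\xi^t$ with fresh samples, and takes as $x^t$ a minimizer for $x=x^{p(t)}$.

For the analysis, let $\bar Q^t(x,\xi^t)$ be the expectation of $\hat Q^t(x,\xi^t)$ over the samples, and let

$$
\varphi^t(x,y,\xi^t)=\lambda_t\,d(x,y)+c^t(y,\xi^t)+\sum_{u:\ p(u)=t}\mathbb E[\bar Q^u(y,\xi^u)\mid\xi^t].
$$

The next lemma bounds the relative error at one stage. It needs no bound on the costs.

**Lemma 3** *Suppose that $|X|\le n$ and that each stage has at most $b$ children. Put $\zeta=2b\Lambda\big(\sqrt{2\ln n/N}+2/N\big)$. Fix $x$ and $\xi^t$, and let $\hat y$ be the minimizer selected in* **(P2)**. *Then*

$$
(1-\zeta)\,\mathbb E[\varphi^t(x,\hat y,\xi^t)]\ \le\ \bar Q^t(x,\xi^t)\ \le\ \min_{y\in X^t(\xi^t)}\varphi^t(x,y,\xi^t).
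$$

*Proof* Write $\varphi(y)=\varphi^t(x,y,\xi^t)$. Let $\hat\varphi(y)$ be the objective in **(P2)**, and let $y^\circ$ minimize $\varphi$ over $X^t(\xi^t)$. Since $\mathbb E\hat\varphi(y)=\varphi(y)$ and $\hat\varphi(\hat y)\le\hat\varphi(y^\circ)$, the second inequality holds.

Each $\hat Q^u(\cdot,\xi^u_j)$ is $\lambda_u$-Lipschitz with respect to $d$. By (3), $\lambda_u\le2\Lambda\theta_t\le2\Lambda\lambda_t$ for each child $u$ of $t$. The functions $Z_j$ are therefore i.i.d., nonnegative, and $K$-Lipschitz with $K=2b\Lambda\lambda_t$. Put $\psi=\varphi-\hat\varphi$ and

$$
\Delta=\max_{y\in X}\frac{\psi(y)-\psi(x)}{d(x,y)}\ \ge0,
$$

with the convention $0/0=0$. Each ratio is the centered average of $N$ i.i.d. variables in $[-K,K]$. Hoeffding's lemma (Hoeffding, 1963) and the usual bound on a maximum of sub-Gaussian variables give $\mathbb E\Delta\le K\sqrt{2\ln n/N}$. Replacing one $Z_j$ by an independent copy changes $\Delta$ by at most $2K/N$. Hence $\mathbb E[\Delta\mid Z_j]\le\zeta\lambda_t$ for each $j$. Since $\hat\varphi(y^\circ)$ is a nonnegative constant plus the average of the $Z_j(y^\circ)\ge0$, it follows that

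$$
\mathbb E[\Delta\,\hat\varphi(y^\circ)]\le\zeta\lambda_t\,\varphi(y^\circ)\le\zeta\lambda_t\,\mathbb E\varphi(\hat y).
$$

We also have $\lambda_td(x,\hat y)\le\hat\varphi(\hat y)\le\hat\varphi(y^\circ)$, so

$$
\varphi(\hat y)\le\hat\varphi(\hat y)+\psi(x)+\Delta\,d(x,\hat y)\le\hat Q^t(x,\xi^t)+\psi(x)+\Delta\,\hat\varphi(y^\circ)/\lambda_t.
$$

Taking expectations and using $\mathbb E\psi(x)=0$ gives the first inequality. $\square$

**Theorem 1** *Let $2\le|X|\le n$ and $0<\varepsilon\le1$. Draw an ordered tree $p\in\mathcal T_h$, with at most $b$ children per stage, independently of the information. Put $L=\max_s\mathbb E L_s(p)$ and*

$$
N=\left\lceil128\,(b\Lambda h/\varepsilon)^2\ln n\right\rceil.
$$

*Then $\hat\pi$ is feasible, makes at most $2T^2N^{h-1}$ calls, and satisfies, for every feasible policy $\pi$,*

$$
C(\hat\pi)+D(\hat\pi)\le(1+\varepsilon)\big[C(\pi)+L\,D(\pi)\big]. \tag{4}
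$$

*With $b=T$, the law of $p$ can be chosen so that $L=\rho_h$. The expected cost is then at most $(1+\varepsilon)\rho_hv^*$.*

*Proof* Feasibility holds by construction. A stage $u$ of depth $m$ is evaluated at $N+\dots+N^{m-1}\le2N^{h-1}$ simulated histories in total, and each takes at most $T$ calls to generate. This gives the bound on the calls.

Our choice of $N$ ensures that $2/N\le\sqrt{2\ln n/N}$ and $\zeta\le\varepsilon/(2h)$. Fix $p$. For the decisions of $\hat\pi$, define

$$
m_t=\mathbb E\big[\lambda_td(x^{p(t)},x^t)+c^t(x^t,\xi^t)\big],\qquad \bar q_t=\mathbb E\big[\bar Q^t(x^{p(t)},\xi^t)\big].
$$

Given $\xi^t$, the samples drawn at stage $t$ are independent of $x^{p(t)}$, and the actual future is independent of $x^t$. The first inequality of Lemma 3 therefore gives

$$
(1-\zeta)\Big(m_t+\sum_{u:\ p(u)=t}\bar q_u\Big)\le\bar q_t.
$$

By induction from the leaves,

$$
(1-\zeta)^h\sum_{t=1}^Tm_t\ \le\ \bar v:=\sum_{t:\ p(t)=0}\mathbb E\big[\bar Q^t(x^0,\xi^t)\big].
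$$

Next, apply the second inequality of Lemma 3 with $x$ and $y$ equal to the decisions of $\pi$ at stages $p(t)$ and $t$. Take expectations and sum over $t$. The terms $\bar Q^u$ with $p(u)\ne0$ cancel, which shows that $\bar v$ is at most the cost of $\pi$ in **(P1)**.

By Lemma 2, the cost of $\hat\pi$ in **(P0)** is at most $\sum_tm_t$. By the same lemma, the cost of $\pi$ in **(P1)**, averaged over $p$, is at most $C(\pi)+LD(\pi)$. Since $(1-\zeta)^{-h}\le(1-\varepsilon/2)^{-1}\le1+\varepsilon$, we obtain (4). The last claim follows from (2) and Lemma 1. $\square$

In (4), the factor $L$ multiplies only the switching cost. The policy is therefore nearly optimal whenever switching accounts for much less than a fraction $1/L$ of the optimal cost.

Suppose now that the constraints must be simulated. At each actual or simulated history, we draw $M$ independent copies of $w$ and compute the sample average $\hat g^t$ of $G^t$. We replace $X^t(\xi^t)$ by $\hat X^t=\{x\mid\hat g^t(x)\ge-\gamma/2\}$, or by $X$ if this set is empty.

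**Corollary 1 (Simulated constraints)** *Suppose that each $G^t$ has $J$ components in $[-1,1]$, and that the total cost of every sequence of decisions is at most $F$. Let $\gamma>0$, $0<\beta<1$, and $M\ge8\gamma^{-2}\ln(2nJT/\beta)$. Then, with probability at least $1-\beta$, the policy of Theorem 1 satisfies $g^t(x^t,\xi^t)\ge-\gamma$ for all $t$. Its expected cost is at most $(1+\varepsilon)[C(\pi)+LD(\pi)+\beta LF]$ for every feasible $\pi$.*

*Proof* Regard the copies of $w$ as part of the history. Theorem 1 applies to this enlarged process and the sets $\hat X^t$. By Hoeffding's inequality and a union bound, with probability at least $1-\beta$, all the estimates along the actual path have an error at most $\gamma/2$. In that case, $X^t(\xi^t)\subseteq\hat X^t\subseteq\{x\mid g^t(x,\xi^t)\ge-\gamma\}$ for all $t$.

Apply (4) to the policy that takes the decision of $\pi$ when it lies in $\hat X^t$, and any element of $\hat X^t$ otherwise. This policy differs from $\pi$ with probability at most $\beta$. $\square$

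If decisions with slack $\gamma$ always exist, the same argument applied to $G^t-\gamma$ gives exact feasibility with probability $1-\beta$, in comparison with the policies that have this slack.

## 3 A lower bound for all algorithms

We now construct instances on which any algorithm with a limited budget must behave as if it followed a tree of depth $h$. A decision is a stack of blocks, and changing a block requires removing all the blocks above it. The algorithm cannot afford to learn the correct first block. The resulting error is passed on to later blocks, and it causes a violation once it has been passed on $h$ times, unless the blocks involved are rebuilt.

Fix $1\le h\le T$, an integer $k\ge T$, and $0<\eta<1$. Choose a prime $q$ with $T^4k/\eta<q\le4T^4k/\eta$. All the polynomials in this section are over the field with $q$ elements.

*Decisions and costs.* A *block* is an $h$-tuple of polynomials of degree less than $k$. A *stack* is a list of at most $T$ blocks, and $x|_s$ denotes the prefix of length $s$ of the stack $x$. Let $X$ be the set of stacks and $x^0$ the empty stack. Since $|X|\le2q^{hkT}$, we have

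$$
\ln|X|\le2hkT\ln(4T^4k/\eta). \tag{5}
$$

Let $\mu$ be a maximizer in (2), and put $\omega_s=\mu_s/\theta_s$. If $x$ and $x'$ have lengths $t$ and $t'$, and their longest common prefix has length $l$, we set

$$
d(x,x')=\sum_{l<s\le t}\omega_s+\sum_{l<s\le t'}\omega_s.
$$

This is a path length in the tree of stacks, so it satisfies Assumption 1. The operating costs are zero.

*Outputs.* A *sequence* is a list $v=(r_1,\dots,r_t)$ of nonzero field elements, with $1\le t\le T$ and $r_1=1$. We denote its last entry by $r(v)$, and we write $o$ for the sequence of length one. Given such a $v$, and a stack $x$ of length $t$ whose block $s$ is $(A_{s,1},\dots,A_{s,h})$, define for $s\le t$ and $2\le i\le h$

$$
P_{s,1}(z)=z^TA_{s,1}(z),\qquad P_{s,i}(z)=z^TA_{s,i}(z)+\sum_{j=1}^{s-1}P_{j,i-1}(r_s)\,z^j. \tag{6}
$$

The polynomial $P_{s,i}$ has degree less than $T+k$. It depends only on $x|_s$ and $r_1,\dots,r_s$, and it is linear in $x|_s$. For $j<s$ and $i\ge2$, its coefficient of $z^j$ is $P_{j,i-1}(r_s)$. The *output* is

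$$
\Phi(x,v)=\big(P_{s,h}(r_t)\big)_{1\le s<t}.
$$

*Information and constraints.* A *table* $y$ assigns a block $y(v)$ to each sequence $v$. Let $y[v]$ be the stack of the blocks assigned to the successive prefixes of $v$.

Each table defines an instance. The entries $r_2,\dots,r_T$ are independent and uniform over the nonzero field elements, and $v^t=(r_1,\dots,r_t)$. The history $\xi^t$ consists of $v^t$ and the outputs $\Phi(y[v^s],v^s)$ for $s\le t$. We put $g^t(x,\xi^t)=1$ if $x$ has length $t$ and

$$
\Phi(x,v^t)=\Phi(y[v^t],v^t),
$$

and $g^t(x,\xi^t)=-1$ otherwise. The function $g^t$ is the same for all tables. Only the law of the history depends on $y$.

The policy $x^t=y[v^t]$ is feasible and costs $\sum_t\theta_t\omega_t=1$. Every feasible policy pays at least $\theta_t\omega_t$ at stage $t$. Thus $v^*=1$.

The first lemma shows that few outputs cannot determine the first block.

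**Lemma 4** *For each set $V$ of at most $(k/T)^h$ sequences, there is a table $y$ such that $\Phi(y[v],v)=0$ for all $v\in V$ and the first polynomial of $y(o)$ is nonzero.*

*Proof* Put $V_{h+1}=V$. For $i=h,\dots,1$, let $V_i$ be the set of sequences that are proper prefixes of at least $k$ members of $V_{i+1}$. A sequence has at most $T-1$ proper prefixes, so $k|V_i|\le(T-1)|V_{i+1}|$. Hence $|V_1|\le(1-1/T)^h<1$, and $V_1$ is empty.

For a sequence $u$ of length $s$, write $P_{u,i}$ for the polynomial $P_{s,i}$ computed from $y[u]$ and $u$. We choose the $i$th polynomials of all the blocks, for $i=1,\dots,h$ in turn, so that

$$
P_{u,i}(r(v))=0\quad\text{whenever $u$ is a proper prefix of some } v\in V_{i+1}. \tag{7}
$$

Let $W_{u,i}$ be the set of points at which (7) requires $P_{u,i}$ to vanish. If $u\notin V_i$, it has fewer than $k$ elements, all nonzero.

For $i=1$, take the first polynomial of $y(u)$ to be $\prod_{r\in W_{u,1}}(z-r)$. It is nonzero, and its degree is less than $k$ because $V_1$ is empty.

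Let $i\ge2$. If $u\in V_i$, the sum in (6) vanishes, by (7) for $i-1$. We take the $i$th polynomial of $y(u)$ to be zero, so that $P_{u,i}=0$. If $u\notin V_i$, condition (7) prescribes the values of this polynomial at fewer than $k$ points, and we choose it by interpolation.

For $i=h$, condition (7) says that the outputs at $V$ vanish. $\square$

The second lemma extracts a tree from the decisions of an arbitrary algorithm.

**Lemma 5** *For each algorithm that makes at most $(k/T)^h-T$ calls, there is a table for which the following holds with probability at least $1-\eta$. Either some $x^t$ is infeasible, or there is a tree $p\in\mathcal T_h$ such that*

$$
x^t|_s\ \text{ is not a prefix of any of } x^1,\dots,x^{t-1},\qquad\text{whenever } p(t)<s\le t. \tag{8}
$$

*Proof* By averaging, it suffices to prove this for a uniformly random table $y$. We first bound the probabilities of two bad events.

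Let $\mathcal E_1$ be the event that, for some $t$, the first polynomial in the first block of $x^t$ equals the first polynomial of $y(o)$. Fix the random numbers of the algorithm, the actual entries $r_t$, and the entries drawn by the simulator. The run is then a function of $y$. It sees the outputs at a set $V$ of at most $(k/T)^h$ sequences, including the $T$ actual ones.

The tables that give the same run are exactly those with the same outputs at $V$. They form an affine space, over which $y$ is conditionally uniform. By Lemma 4, the first polynomial of $y(o)$ is a nonconstant affine function on this space, so it takes any given value with probability at most $1/q$. Thus $\mathbb P[\mathcal E_1]\le T/q$.

When $x^u$ has length $u$, let $E^u_{s,i}$ be the polynomial (6) computed from $x^u-y[v^u]$ and $v^u$. Let $\mathcal E_2$ be the event that $E^u_{s,i}\ne0$ but $E^u_{s,i}(r_t)=0$, for some $s\le u<t\le T$ and $i\le h$. The entry $r_t$ is independent of the table and of everything up to stage $u$. There are at most $T^4/6$ choices of indices, and each nonzero polynomial has fewer than $2k$ roots. Hence

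$$
\mathbb P[\mathcal E_1\cup\mathcal E_2]\le\frac Tq+\frac{T^4k}{3(q-1)}\le\eta.
$$

From now on, suppose that neither event occurs and that all the decisions are feasible.

For a nonempty prefix $x$ of one of the decisions, let $\tau(x)$ be the first stage $u$ at which $x$ is a prefix of $x^u$. This stage is at least the length of $x$. Given $t$, define

$$
t_0=0,\qquad t_i=\tau\big(x^t|_{t_{i-1}+1}\big)\quad\text{as long as } t_{i-1}<t.
$$

This gives $0=t_0<t_1<\dots<t_m=t$, and we set $p(t)=t_{m-1}$. Since $x^t|_{p(t)+1}$ first appears at stage $t$, (8) holds.

The stacks $x^{t_i}$ and $x^t$ have the same prefix of length $t_{i-1}+1$, and this prefix determines $t_1,\dots,t_i$. The construction applied to stage $t_i$ therefore yields $t_0,\dots,t_i$. It follows that $p(t_i)=t_{i-1}$ and that $t$ has depth $m$.

It remains to prove that $m\le h$. Suppose that $m>h$. For $i\le h$, put $s_i=t_{i-1}+1$ and $E_i=E^t_{s_i,i}$. Because of the common prefix, we also have $E_i=E^{t_i}_{s_i,i}$.

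Since $\mathcal E_1$ does not occur, $E_1\ne0$. Suppose that $E_i\ne0$ for some $i<h$. Since $s_{i+1}>t_i$ and $\mathcal E_2$ does not occur, $E_i(r_{s_{i+1}})\ne0$. This number is a coefficient of $E_{i+1}$, so $E_{i+1}\ne0$. By induction, $E_h\ne0$.

Finally, $t>t_h$, so $E_h(r_t)\ne0$. But $E_h(r_t)$ is a component of $\Phi(x^t,v^t)-\Phi(y[v^t],v^t)$. This contradicts the feasibility of $x^t$. $\square$

**Theorem 2** *Let $1\le h\le T\le k$ be integers, let $0<\eta<1$, and let the prices be arbitrary. For each algorithm that makes at most $(k/T)^h-T$ calls, there is an instance with $v^*=1$ that satisfies (5) and has the following property. With probability at least $1-\eta$, the algorithm either violates a constraint or pays at least $\rho_h$.*

*Proof* Take the table of Lemma 5. If all the decisions are feasible and (8) holds, the longest common prefix of $x^{t-1}$ and $x^t$ has length at most $p(t)$. The cost is then at least

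$$
\sum_{t=1}^T\theta_t\Big(\omega_t+2\sum_{p(t)<s<t}\omega_s\Big)=\sum_{s=1}^T\mu_sL_s(p)\ \ge\ \rho_h,
$$

by (1) and the choice of $\mu$. $\square$

In these instances, $g^t$ takes only the values $\pm1$ and is known exactly. The lower bound thus has nothing to do with nearly active constraints, and allowing a tolerance $\gamma<1$ does not affect it.

## 4 The trade-off between effort and cost

The two bounds meet when the number of decisions grows.

**Theorem 3** *Fix $T$, the prices, and an integer $1\le h\le T$. If $h-1<\kappa<h$, then*

$$
\lim_{n\to\infty}\mathcal R\big((\ln n)^\kappa,n\big)=\rho_h.
$$

*Proof* For fixed $\varepsilon$, the policy of Theorem 1 makes $O((\ln n)^{h-1})$ calls. The upper limit is therefore at most $(1+\varepsilon)\rho_h$.

For the lower limit, fix $\eta$ and $\kappa'\in(\kappa,h)$, and take $k=\lceil(\ln n)^{\kappa'/h}\rceil$. For large $n$, we have $k\ge T$ and $(k/T)^h-T\ge(\ln n)^\kappa$, and the right side of (5) is at most $\ln n$. Theorem 2 shows that the lower limit is at least $(1-\eta)\rho_h$. Now let $\varepsilon$ and $\eta$ go to zero. $\square$

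*Example 1* Take $T=3$ and equal prices. The only tree of depth one has $(L_1,L_2,L_3)=(5,3,1)$, so $\rho_1=5$. The trees with parents $(0,1,1)$ and $(0,0,2)$ have depth two, and give $(1,3,1)$ and $(3,1,1)$. Mixing them equally gives $\rho_2\le2$. Every tree other than the path has $L_1+L_2\ge4$, so $\rho_2=2$. Finally, $\rho_3=1$. The best limiting ratio is thus 5 for $0<\kappa<1$, 2 for $1<\kappa<2$, and 1 for $\kappa>2$. ■

We now evaluate $\rho_h$ for general $T$ when the prices are equal. In that case $L_s(p)=2\ell_s(p)-1$, where the *load* $\ell_s(p)$ is the number of stages $t$ with $p(t)<s\le t$.

**Proposition 1** *Suppose that the prices are equal, and let $\alpha$ be the smallest integer such that $\binom{h+\alpha}{h}\ge T+1$. Then*

$$
\frac{2h(\alpha-1)}{h+1}-1\ \le\ \frac2T\sum_{a\ge0}\Big(T+1-\binom{h+a}{h}\Big)^+-1\ \le\ \rho_h\ \le\ 2\alpha-1. \tag{9}
$$

*The upper bound is given by a single ordered tree with at most $\alpha$ children per stage.*

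*Proof* In an ordered tree, consider the path $0,s_1,\dots,s_m=s$ from the root to $s$. Let $j_i$ be the number of siblings of $s_i$ that are larger than $s_i$. The *address* $(j_1,\dots,j_m)$ determines $s$. Because the numbering is depth-first, the stages $t$ with $p(t)<s<t$ are exactly these siblings. Hence $\ell_s=1+j_1+\dots+j_m$.

For $a\ge1$, the number of possible addresses with $1\le m\le h$ and sum at most $a-1$ is

$$
\sum_{m=1}^h\binom{a-1+m}{m}=\binom{h+a}{h}-1.
$$

For $a=\alpha$, these addresses are those of an ordered tree with at least $T$ stages, loads at most $\alpha$, and at most $\alpha$ children per stage. Deleting the stages after $T$ does not increase any load. This proves the upper bound.

Conversely, in any ordered tree of $\mathcal T_h$ and for any $a\ge0$, at least $T+1-\binom{h+a}{h}$ stages have a load larger than $a$. Summing over $a$ gives a lower bound on $\sum_s\ell_s$. With Lemma 1 and $\mu_s=1/T$ in (2), we obtain the second inequality.

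The sum in (9) equals $\alpha(T+1)-\binom{h+\alpha}{h+1}$. By the minimality of $\alpha$,

$$
\binom{h+\alpha}{h+1}=\frac{h+\alpha}{h+1}\binom{h+\alpha-1}{h}\le\frac{h+\alpha}{h+1}\,T,
$$

and the first inequality follows. $\square$

For fixed $h$ and $T\to\infty$, we have $\alpha\sim(h!\,T)^{1/h}$, so $\rho_h=\Theta(T^{1/h})$. By Theorem 3, no budget polynomial in $T$ and $\ln n$ can guarantee a ratio $T^{o(1)}$.

For $h=\lceil\log_2(T+1)\rceil$, we have $\alpha\le h$. Theorem 1 then gives a ratio $O(\ln T)$ with $(\ln(nT))^{O(\ln T)}$ calls, for every $n$.

At the other end, the terms $a=0$ and $a=1$ in (9) give $\rho_h\ge3-2h/T$. A ratio $1+\varepsilon$ thus requires $h\ge(1-\varepsilon/2)T$. When near-optimality is required, the exponent $T-1$ of ordinary nested sampling can hardly be improved.

Between these regimes, the effort drops at each odd integer. The next result holds as soon as the dimension $\ln n$ is a large enough polynomial in $T$.

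**Theorem 4** *Suppose that the prices are equal. Fix an integer $a\ge1$ and a number $R$ with $2a-1<R<2a+1$. Let $B^*$ be the smallest budget with which an algorithm can guarantee the ratio $R$ on all instances with $|X|\le n$. There are positive constants $K_1$, $K_2$, and $T_0$, depending only on $R$, such that for $T\ge T_0$ and $\ln n\ge T^4$,*

$$
(\ln n)^{K_1T^{1/a}}\ \le\ B^*\ \le\ (\ln n)^{K_2T^{1/a}}.
$$

*Proof* For the upper bound, take $h=\min\{T,\lceil(a!\,(T+1))^{1/a}\rceil\}$. Then $\binom{h+a}{h}\ge T+1$, so $\alpha\le a$. Apply Theorem 1 to the tree of Proposition 1, with $\varepsilon=\min\{1,R/(2a-1)-1\}$. For large $T$, we have $N\le(\ln n)^2$ and $2T^2\le\ln n$, so there are at most $(\ln n)^{2h}$ calls.

For the lower bound, the first $a+1$ terms of the sum in (9) give

$$
\rho_h\ge2(a+1)\Big(1-\frac1T\binom{h+a}{a}\Big)-1.
$$

For $h=\lfloor cT^{1/a}\rfloor$, the ratio $\binom{h+a}{a}/T$ converges to $c^a/a!$. Since $R<2a+1$, we can fix $c$ and $\eta$ in $(0,1)$ so that $(1-\eta)\rho_h>R$ for large $T$.

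Take $k=\lfloor(\ln n)^{1/3}\rfloor$. Since $h\le T\le(\ln n)^{1/4}$, the right side of (5) is $O((\ln n)^{5/6}\ln\ln n)$, which is at most $\ln n$ for large $T$. Moreover, $k/T\ge(\ln n)^{1/12}/2$. Theorem 2 gives $B^*>(k/T)^h-T$, and the claim follows. $\square$

## 5 Illustration with a staffing optimization problem

### 5.1 Staffing with monotone service constraints

Let $x=(x_1,\dots,x_I)$ give the numbers of agents in $I$ groups, with wages $c_i$ and $x^0=0$. Suppose that at stage $t$, adding an agent to group $i$ costs $(1+\theta_t)c_i$ and removing one saves $(1-\theta_t)c_i$. The total cost is

$$
\sum_{i=1}^Ic_ix_i^T+\sum_{t=1}^T\theta_t\,d(x^{t-1},x^t),\qquad d(x,x')=\sum_{i=1}^Ic_i|x_i-x_i'|,
$$

which has the form required in **(P0)**. Chance constraints on service levels are bounded, so Corollary 1 applies. Unequal premiums for adding and removing agents, as in Ta et al. (2021), do not have exactly this form. If the true cost lies between 1 and $K$ times a cost of our form for every sequence of decisions, our guarantees hold with an extra factor $K$.

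Prices usually increase as the target date approaches. If they are nondecreasing, we can cut the horizon into at most $1+\log_2\Lambda$ intervals, within each of which they vary by a factor of at most two. In each interval, we use the tree of Proposition 1, rooted at the last stage of the previous interval. By (1), this gives $L\le4\alpha-3$ with a depth of at most $h(1+\log_2\Lambda)$.

Service constraints are often *monotone*, in the sense that adding agents preserves feasibility. One could hope that this property, together with the simple form of $d$, removes the difficulty found in Section 3. It does not. The proof uses a random superimposed code (Kautz and Singleton, 1964).

**Theorem 5** *Suppose that $\theta_t=1$ for all $t$, and let $h$, $k$, and $\eta$ be as in Theorem 2. For each algorithm that makes at most $(k/T)^h-T$ calls, there is an instance with $X=\{0,1\}^I$, $x^0=0$, $d(x,x')=\sum_ic_i|x_i-x_i'|$, zero operating costs, monotone constraints, $v^*\le1$, and*

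$$
I=O\big(\eta^{-2}T^4hk\ln(Tk/\eta)\big),
$$

*that has the following property. With probability at least $1-\eta$, the algorithm either violates a constraint or pays at least $(1-\eta)(\rho_h+1)/2$.*

*Proof* Let $n_0$ be the number of stacks in Section 3, and put $m=\lceil2T/\eta\rceil$ and $l=\lceil6m\ln n_0\rceil$. Give each stack $\sigma$ an independent uniform word $(f_1(\sigma),\dots,f_l(\sigma))\in\{1,\dots,m\}^l$. By the Chernoff bound, two words agree in more than $2l/m$ positions with probability at most $e^{-l/(3m)}\le n_0^{-2}$. We can therefore fix the words so that this happens for no pair.

The groups are the triples $(s,j,f)$ with $1\le s\le T$, $1\le j\le l$, and $1\le f\le m$. Group $(s,j,f)$ has weight $\omega_s/l$. Thus $I=Tlm$, which satisfies the stated bound by (5). To a stack $\sigma$ of length $s$, we associate the set of groups

$$
S(\sigma)=\{(s,j,f_j(\sigma))\mid 1\le j\le l\}.
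$$

We keep the information process of Section 3. A staffing is feasible at stage $t$ if it has an agent in each group of $S(\sigma|_1)\cup\dots\cup S(\sigma|_t)$, for some stack $\sigma$ that is feasible at stage $t$. This condition is monotone. Staffing exactly the groups required by $y[v^t]$ costs 1 in total.

When the staffing selected by the algorithm is feasible, let $\sigma^t$ be the first stack, in a fixed order, that makes it so. Otherwise, let $\sigma^t$ be empty. The rule that selects $\sigma^t$ is an algorithm for the problem of Section 3, with the same calls. By Lemma 5, there is a table such that, with probability at least $1-\eta$, either a constraint is violated or the $\sigma^t$ satisfy (8) for some $p\in\mathcal T_h$.

In the second case, the $\sigma^t$ have between $\ell_s(p)$ and $T$ distinct prefixes of length $s$. The set associated with each of them has at least $l-2Tl/m\ge(1-\eta)l$ groups that lie in none of the others. Each of these groups must receive an agent at some stage. The cost is therefore at least

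$$
(1-\eta)\sum_{s=1}^T\mu_s\ell_s(p)=(1-\eta)\sum_{s=1}^T\mu_s\frac{L_s(p)+1}{2}\ \ge\ (1-\eta)\frac{\rho_h+1}{2}.\qquad\square
$$

### 5.2 Numerical values

Table 1 evaluates the two inner bounds in (9) for $T=48$ and equal prices, which corresponds to a revision every half hour during one day. The values for $h=1$ and $h=48$ are exact and come directly from (2). The first few levels of sampling remove most of the worst-case loss, whereas going from a ratio of 3 to a ratio of 1 takes nearly all the remaining levels.

**Table 1** Bounds on the best worst-case ratio $\rho_h$ for $T=48$ and equal prices.

| Depth $h$ | 1 | 2 | 3 | 5 | 9 | 48 |
|---|---|---|---|---|---|---|
| Levels of sampling | 0 | 1 | 2 | 4 | 8 | 47 |
| Lower bound | 95 | 10.5 | 6.29 | 3.95 | 2.62 | 1 |
| Upper bound | 95 | 17 | 9 | 5 | 3 | 1 |

## 6 Conclusion

For multistage discrete programs with exogenous information and metric switching costs, we have determined the best guarantee attainable with a budget equal to a non-integer power of $\ln n$, in the limit of large decision sets. It is attained by ordinary nested sampling, after the stages have been linked by a random shallow tree. In the worst case, no adaptive or multilevel use of the simulator does better.

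The hard instances are algebraic and have a dimension that is large compared with $T$, so low-dimensional problems and specific queueing models may be much easier. We have also left aside the time needed to solve **(P2)**, which by enumeration is polynomial in $n$ and not in $\ln n$. Two natural questions remain: to find the exact trade-off when the feasible sets are convex, and to identify staffing models for which **(P2)** can be solved efficiently.

## References

- Aaronson S, Wigderson A (2009) Algebrization: A new barrier in complexity theory. *ACM Transactions on Computation Theory* 1(1), Article 2
- Borodin A, Linial N, Saks ME (1992) An optimal on-line algorithm for metrical task system. *Journal of the ACM* 39(4):745–763
- Bubeck S, Cohen MB, Lee JR, Lee YT (2021) Metrical task systems on trees via mirror descent and unfair gluing. *SIAM Journal on Computing* 50(3):909–923
- Bubeck S, Coester C, Rabani Y (2023) The randomized $k$-server conjecture is false! In: *Proceedings of the 55th ACM Symposium on Theory of Computing*
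- Cetin S, Chen Y, Goldberg DA (2025) Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458
- Charikar M, Chekuri C, Pál M (2005) Sampling bounds for stochastic optimization. In: *Proceedings of APPROX-RANDOM 2005*, Springer, pp 257–269
- Coester C, Tudose A (2026) Markov metrical task systems. arXiv:2611.37867
- Dinitz Y, Elkin M, Solomon S (2010) Low-light trees, and tight lower bounds for Euclidean spanners. *Discrete and Computational Geometry* 43:736–783
- Franklin M, Yung M (1992) Communication complexity of secure computation. In: *Proceedings of the 24th ACM Symposium on Theory of Computing*, pp 699–710
- Goldberg DA, Chen Y (2018) Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227
- Griewank A (1992) Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation. *Optimization Methods and Software* 1(1):35–54
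- Griewank A, Walther A (2000) Algorithm 799: Revolve: An implementation of checkpointing for the reverse or adjoint mode of computational differentiation. *ACM Transactions on Mathematical Software* 26(1):19–45
- Hoeffding W (1963) Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58:13–30
- Kautz WH, Singleton RC (1964) Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory* 10(4):363–377
- Kearns M, Mansour Y, Ng AY (2002) A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* 49:193–208
- Kleywegt AJ, Shapiro A, Homem-de-Mello T (2002) The sample average approximation method for stochastic discrete optimization. *SIAM Journal on Optimization* 12(2):479–502
- Lund C, Fortnow L, Karloff H, Nisan N (1992) Algebraic methods for interactive proof systems. *Journal of the ACM* 39(4):859–868
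- Şen B, Hu Y, Kuhn D (2026) Multistage conditional compositional optimization. arXiv:2604.14075
- Shamir A (1979) How to share a secret. *Communications of the ACM* 22(11):612–613
- Shapiro A (2006) On complexity of multistage stochastic programs. *Operations Research Letters* 34(1):1–8
- Shapiro A, Nemirovski A (2005) On complexity of stochastic programming problems. In: Jeyakumar V, Rubinov A (eds) *Continuous Optimization*, Springer, pp 111–146
- Swamy C, Shmoys DB (2012) Sampling-based approximation algorithms for multistage stochastic optimization. *SIAM Journal on Computing* 41(4):975–1004
- Syed Y, Wang G (2023) Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. In: *Proceedings of the 40th International Conference on Machine Learning*, PMLR 202
- Ta TA, Mai T, Bastin F, L'Ecuyer P (2021) On a multistage discrete stochastic optimization problem with stochastic constraints and nested sampling. *Mathematical Programming* 190:1–37
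- Zhang J, Jaillet P (2025) Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392
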